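# A short convergence proof for the truncated-CG trust-region eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the convergence theorem of Absil, Baker and Gallivan for their truncated-CG trust-region method, applied to a symmetric/positive-definite pencil $(A,B)$ whose leftmost eigenvalue is simple. If the model Hessians are bounded, the iterates approach an eigenspace from every initial point, and only the leftmost eigenspace is stable. If, moreover, the Hessian error is at most a multiple of the gradient norm, then convergence to the leftmost eigenspace has order at least $\min\{1+\theta,2\}$, where $\theta$ is the exponent in the inner stopping rule. The global result follows from the observation that the ratio of gradient norm to trust-region radius is bounded. The local result follows by comparing the computed step with the step that lands on the eigenvector. A factor 2 missing from the printed inner iteration is restored.

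**Key words:** generalized eigenvalue problem, Rayleigh quotient, trust-region, truncated conjugate gradient, global convergence, superlinear convergence

## 1 Introduction

Consider the eigenvalue problem
$$Ax=\lambda Bx$$
for real symmetric $n\times n$ matrices $A$ and $B$, with $B$ positive definite and $n\ge2$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues and $v_1,\dots,v_n$ a $B$-orthonormal basis of eigenvectors. We assume throughout that $\lambda_1<\lambda_2$. With $\|y\|_B=\sqrt{y^TBy}$, the vectors $\pm v_1$ are then the only minimizers of
$$f(y)=y^TAy\qquad\text{on}\qquad \mathcal M=\{y:\|y\|_B=1\}.$$

Absil, Baker and Gallivan [ABG06] minimize $f$ by a trust-region method whose steps come from the truncated CG process of Steihaug [Ste83] and Toint [Toi81]. Their main result [ABG06, Th. 3.1] asserts, for bounded model Hessians, convergence to an eigenspace and instability of all eigenspaces but the leftmost. For sufficiently accurate model Hessians, it also gives a superlinear rate at $\pm v_1$.

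Their proof is a reduction to the theory of trust-region methods on Riemannian manifolds [ABG07] (see also [AMS08, §7.4]), and the work is done there. The global theory has two stages. A first argument by contradiction shows that the gradient tends to zero along a subsequence. A second one, which follows the iterates between a large gradient and a small one, extends this to the whole sequence. The same two stages are found in recent treatments [RB26]. The local theory uses Taylor expansions along geodesics to estimate the gradient at the next iterate, and then converts that estimate into one for the distance.

The aim of this paper is to prove the full theorem without these arguments. We show by a short induction that the radius is always at least a fixed multiple of the *current* gradient norm. Every accepted step therefore lowers $f$ by a multiple of the squared gradient norm, and global convergence follows as it does for steepest descent. For the rate, we observe that the computed step and the step leading exactly to $\pm v_1$ nearly solve the same positive-definite linear system. Subtracting the two equations bounds the next error. No convergence result for trust-region methods is quoted, and no differential geometry is needed.

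Section 2 recalls the method. Section 3 contains the theorem and its proof. The origins of the ideas are discussed in Section 4, and Section 5 concludes.

## 2 The Algorithm

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the associated vector and operator norms. For $y\in\mathcal M$, let $P_y$ be the orthogonal projector onto $T_y=\{s:y^TBs=0\}$, and put
$$g(y)=2P_yAy,\qquad \mathrm{Hess}_y=2P_y(A-f(y)B)P_y .$$
Since $P_y$ has kernel $\mathrm{span}(By)$, we have $g(y)=0$ exactly when $Ay=f(y)By$. The method uses the model
$$m_y(s)=f(y)+\langle g(y),s\rangle+\tfrac12\langle\mathcal H_ys,s\rangle,\qquad s\in T_y,$$
where $\mathcal H_y$ is a symmetric operator on $T_y$ chosen by the user. A step $s\in T_y$ leads to the point
$$R_y(s)=\frac{y+s}{\|y+s\|_B},\qquad\text{where}\quad\|y+s\|_B^2=1+\|s\|_B^2 .$$
The parameters are $0<\Delta_0<\bar\Delta$, $\rho'\in(0,\frac14)$ and $\theta,\kappa>0$.

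**Algorithm 1 (outer iteration).** Given $x_0\in\mathcal M$, do the following for $k=0,1,2,\dots$

- Put $g_k=g(x_k)$. If $g_k=0$, all later iterates equal $x_k$. Otherwise obtain $s_k$ from Algorithm 2 with $y=x_k$ and $\Delta=\Delta_k$.
- Compute
$$p_k=m_{x_k}(0)-m_{x_k}(s_k),\qquad \rho_k=\frac{f(x_k)-f(R_{x_k}(s_k))}{p_k}.$$
- If $\rho_k<\frac14$, set $\Delta_{k+1}=\frac14\Delta_k$. If $\rho_k>\frac34$ and $\|s_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. In all other cases set $\Delta_{k+1}=\Delta_k$.
- If $\rho_k>\rho'$, *accept* the step: $x_{k+1}=R_{x_k}(s_k)$. Otherwise *reject* it: $x_{k+1}=x_k$.

**Algorithm 2 (inner iteration).** Put $\mathcal H=\mathcal H_y$, $z_0=0$, $r_0=g(y)$, $\delta_0=-r_0$, and do the following for $j=0,1,2,\dots$

- If $\langle\delta_j,\mathcal H\delta_j\rangle\le0$, return a point $z_j+\tau\delta_j$ of norm $\Delta$ with least model value. (Taking $\tau>0$ is also allowed.)
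- Set $\alpha_j=\|r_j\|^2/\langle\delta_j,\mathcal H\delta_j\rangle$ and $z_{j+1}=z_j+\alpha_j\delta_j$. If $\|z_{j+1}\|\ge\Delta$, return the point $z_j+\tau\delta_j$ of norm $\Delta$ with $\tau>0$.
- Set $r_{j+1}=r_j+\alpha_j\mathcal H\delta_j$. If $\|r_{j+1}\|\le\|r_0\|\min(\|r_0\|^\theta,\kappa)$, return $z_{j+1}$.
- Set $\delta_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\,\delta_j$.

The inner loop is finite because CG residuals are mutually orthogonal [HS52].

Two details of the printed algorithm need comment. First, the residual test is applied here only after one CG step. This changes nothing if $\kappa<1$, and it prevents a zero step if $\kappa\ge1$.

Second, the preprint of [ABG06] prints $r_0=P_yAy$, which is half the gradient of its model. We take $r_0=2P_yAy$, as in the algorithm of [ABG07] to which the original proof appeals. The correction is necessary. For $A=\mathrm{diag}(0,1)$, $B=I$ and $\mathcal H_y=\mathrm{Hess}_y$, the printed version maps a small angle $\varphi$ between $y$ and $v_1$ to $\varphi-\arctan(\frac14\tan2\varphi)\sim\varphi/2$, so it converges only linearly.

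We record two algebraic facts. Expanding $(y+s)^T(A-f(y)B)(y+s)$ for $s\in T_y$ gives
$$(1+\|s\|_B^2)\,\big(f(y)-f(R_y(s))\big)=-\langle g(y),s\rangle-\tfrac12\langle\mathrm{Hess}_y\,s,s\rangle .$$
With $E_k=\mathcal H_{x_k}-\mathrm{Hess}_{x_k}$, this yields
$$\rho_k=\frac{1}{1+\|s_k\|_B^2}\left(1+\frac{\langle E_ks_k,s_k\rangle}{2p_k}\right).\tag{1}$$
Next, for $u,w\in\mathcal M$ and $a,b\ge1$ we have $\|au-bw\|_B^2=(a-b)^2+ab\|u-w\|_B^2\ge\|u-w\|_B^2$. Hence
$$\|R_y(s)-R_y(s')\|_B\le\|s-s'\|_B\qquad(s,s'\in T_y).\tag{2}$$

## 3 Convergence analysis

Let $\mathcal S_i=\{y\in\mathcal M:Ay=\lambda_iBy\}$, so that $\mathcal S_1=\{\pm v_1\}$. We measure distances by $\mathrm{dist}(u,w)=\|u-w\|_B$. The Euclidean and geodesic distances give the same theorem, as explained after the proof.

**Theorem 3.1** ([ABG06, Th. 3.1]). *Let $(A,B)$ be a symmetric/positive-definite pencil with $\lambda_1<\lambda_2$, and suppose that $\|\mathcal H_y\|\le\beta$ on $\mathcal M$ for some $\beta>0$.*

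*(i) For every sequence $\{x_k\}$ produced by Algorithm 1, there is an $i$ such that $\mathrm{dist}(x_k,\mathcal S_i)\to0$.*

*(ii) The set $\mathcal S_1$ is stable, and no other $\mathcal S_i$ is. Specifically, for $i\ge2$ and $\epsilon>0$, some $x_0\in\mathcal M$ with $\mathrm{dist}(x_0,\mathcal S_i)<\epsilon$ produces a sequence converging to an $\mathcal S_j$ with $\lambda_j<\lambda_i$.*

*(iii) Suppose also that $\|\mathcal H_y-\mathrm{Hess}_y\|\le\beta_2\|P_yAy\|$ on $\mathcal M$ for some $\beta_2$. Then there is a constant $c>0$ such that every sequence produced by Algorithm 1 that converges to $\mathcal S_1$ satisfies, for all sufficiently large $k$,*
$$\mathrm{dist}(x_{k+1},\mathcal S_1)\le c\,\mathrm{dist}(x_k,\mathcal S_1)^{\min\{1+\theta,2\}}.$$

If some $g_k$ vanishes, the sequence stays at an eigenvector, and (i) and (iii) are trivial for it. We therefore argue with sequences for which $g_k\ne0$ for all $k$. The first lemma collects the standard properties of a truncated CG step.

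**Lemma 3.2.** *Under the standing assumptions of Theorem 3.1:*

*(a) $p_k\ge\frac12\|g_k\|\min(\Delta_k,\|g_k\|/\beta)$;*

*(b) if $\Delta_k\le\|g_k\|/\beta$, then $\|s_k\|=\Delta_k$;*

*(c) if $\|s_k\|<\Delta_k$, then $\|g_k+\mathcal H_{x_k}s_k\|\le\|g_k\|^{1+\theta}$.*

*Proof.* Drop the index $k$. We have $r_j=g+\mathcal Hz_j$. A step with $\|s\|<\Delta$ can only be returned by the residual test, which proves (c).

By induction, $\langle r_j,\delta_j\rangle=-\|r_j\|^2$: this identity and the choice of $\alpha_j$ give $\langle r_{j+1},\delta_j\rangle=0$, and hence the identity for $j+1$. Therefore
$$m(z_j+\tau\delta_j)=m(z_j)-\tau\|r_j\|^2+\tfrac12\tau^2\langle\delta_j,\mathcal H\delta_j\rangle .$$
This decreases for $0\le\tau\le\alpha_j$, where we put $\alpha_j=\infty$ if $\langle\delta_j,\mathcal H\delta_j\rangle\le0$. So the model decreases along the polygonal CG path up to its exit, and $m(s)$ is at most the value at any point of that path.

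Since $\alpha_0\ge1/\beta$, the first segment contains $-\tau g$ for $\tau=\min(\Delta/\|g\|,1/\beta)$. This proves (b), and gives $p\ge(\tau-\frac12\beta\tau^2)\|g\|^2\ge\frac12\tau\|g\|^2$, which is (a). $\square$

The second lemma is the key to the proof. When the radius is small compared with the gradient, it doubles, and the gradient cannot grow as fast.

**Lemma 3.3.** *Under the standing assumptions of Theorem 3.1, there is a constant $C$ such that, for all $k$,*
$$\|g_k\|\le C\Delta_k\qquad\text{and}\qquad\|g_k\|^2\le2Cp_k .$$

*Proof.* Put $t_k=\|g_k\|/\Delta_k$. The map $g$ is smooth on a neighborhood of the compact set $\mathcal M$, so it is bounded and Lipschitz on $\mathcal M$. By (2) with $s'=0$, there is thus a constant $L$ with $\|g_{k+1}\|\le\|g_k\|+L\Delta_k$, that is,
$$t_{k+1}\le(t_k+L)\,\frac{\Delta_k}{\Delta_{k+1}}.\tag{3}$$

If $t_k\ge\beta$, Lemma 3.2 gives $\|s_k\|=\Delta_k$ and $2p_k\ge t_k\Delta_k^2$. Hence
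$$\|s_k\|=\Delta_k=\frac{\|g_k\|}{t_k},\qquad\frac{|\langle E_ks_k,s_k\rangle|}{2p_k}\le\frac{\|E_k\|}{t_k}.$$
Both $\|g_k\|$ and $\|E_k\|$ are bounded. By (1), there is therefore a constant $T\ge\max(\beta,L)$ such that $t_k\ge T$ implies $\rho_k>\frac34$ and $2\Delta_k\le\bar\Delta$, and so $\Delta_{k+1}=2\Delta_k$. In every case $\Delta_{k+1}\ge\frac14\Delta_k$. Now (3) gives
$$t_{k+1}\le\begin{cases}\frac12(t_k+L)\le t_k&\text{if }t_k\ge T,\\[2pt] 4(t_k+L)\le8T&\text{if }t_k<T.\end{cases}$$
By induction, $t_k\le C:=\max(8T,\ \max_{\mathcal M}\|g\|/\Delta_0)$. This is the first inequality. The second follows from it and Lemma 3.2(a), since $C\ge\beta$. $\square$

*Proof of Theorem 3.1.* (i) Since $p_k>0$, the values $f(x_k)$ are nonincreasing. Let $f_\infty$ be their limit, and fix $k$. A rejection leaves the iterate unchanged and divides the radius by 4, so by Lemma 3.3 rejections cannot continue forever. Let $\ell\ge k$ be the first accepted iteration. Then $x_\ell=x_k$, and
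$$f(x_k)-f_\infty\ \ge\ f(x_\ell)-f(x_{\ell+1})\ \ge\ \rho'p_\ell\ \ge\ \frac{\rho'}{2C}\|g_k\|^2 .$$
Thus $g_k\to0$, and every limit point $y$ satisfies $Ay=f_\infty By$. By compactness of $\mathcal M$, limit points exist, so $f_\infty=\lambda_i$ for some $i$, and $\mathrm{dist}(x_k,\mathcal S_i)\to0$.

(ii) For $i\ge2$ and small $\varphi>0$, the point $x_0=v_i\cos\varphi+v_1\sin\varphi$ is within $\epsilon$ of $\mathcal S_i$, and
$$f(x_0)=\lambda_i-(\lambda_i-\lambda_1)\sin^2\varphi<\lambda_i .$$
By (i) and monotonicity, the sequence converges to an $\mathcal S_j$ with $\lambda_j\le f(x_0)<\lambda_i$.

The sets $\{y\in\mathcal M:f(y)<\lambda_1+\eta\}$, $0<\eta\le\lambda_2-\lambda_1$, form a basis of neighborhoods of $\mathcal S_1$ in $\mathcal M$. A sequence starting in one of them stays in it, and converges to $\mathcal S_1$ by (i). So $\mathcal S_1$ is stable.

(iii) Write $y=x_k$ and drop the index $k$ from $g,s,p,E$ and the subscript $y$ from $P,\mathcal H$. Let $v\in\{\pm v_1\}$ be nearest to $y$, and let $d=\|y-v\|_B$, which tends to zero. The estimates below hold for large $k$, and the constants implied by $O(\cdot)$ depend only on $A,B,\beta_2,\theta$.

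Put $D=A-\lambda_1B$. Since $Dv=0$ and $PBy=0$,
$$g=2PDy=2PD(y-v)=O(d),\qquad f(y)-\lambda_1=(y-v)^TD(y-v)=O(d^2).$$
By hypothesis $E=O(d)$, and therefore
$$F:=\mathcal H-2PDP=E-2(f(y)-\lambda_1)PBP=O(d).\tag{4}$$
For $u\in T_y$ we have $|v^TBu|=|(v-y)^TBu|\le d\|u\|_B$. Expansion in the eigenbasis gives
$$u^TDu\ \ge\ (\lambda_2-\lambda_1)\big(\|u\|_B^2-(v^TBu)^2\big)\ \ge\ (\lambda_2-\lambda_1)(1-d^2)\|u\|_B^2 .$$
With (4), we obtain a constant $\mu>0$, depending only on $(A,B)$, such that
$$\langle\mathcal Hu,u\rangle\ge\mu\|u\|^2\qquad(u\in T_y).\tag{5}$$

*The trust region becomes inactive.* From $p>0$ and (5) we get $\frac12\mu\|s\|^2\le-\langle g,s\rangle$, so $\|s\|\le2\|g\|/\mu\to0$. Lemma 3.3 then gives $\|s\|^2\le8Cp/\mu^2$. As $E\to0$, formula (1) shows that $\rho_k\to1$. From some point on, therefore, every step is accepted and the radius never decreases. Since $s_k\to0$, eventually $\|s_k\|<\Delta_k$, and Lemma 3.2(c) gives
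$$g+\mathcal Hs=O(d^{1+\theta}).\tag{6}$$

*Comparison with the exact step.* Let
$$s_*=\frac{v}{y^TBv}-y .$$
Since $y^TBv=1-d^2/2$, we have $s_*\in T_y$, $s_*=O(d)$ and $R_y(s_*)=v$. Also $D(y+s_*)=0$, so
$$g+\mathcal Hs_*=2PD(y+s_*)+Fs_*=Fs_*=O(d^2).\tag{7}$$
Subtract (7) from (6), and apply (5) and (2):
$$\mathrm{dist}(x_{k+1},\mathcal S_1)\le\|R_y(s)-R_y(s_*)\|_B\le\|s-s_*\|_B=O(d^{1+\theta}+d^2).\qquad\square$$

The choice of distance affects only the constant $c$. The Euclidean norm is equivalent to $\|\cdot\|_B$. For the geodesic distance on $\mathcal M$, note that $y\mapsto B^{1/2}y$ maps $\mathcal M$ onto the unit sphere and changes lengths of curves by bounded factors. On the sphere, the shortest arc is between $1$ and $\pi/2$ times as long as its chord.

If $\mathcal H_y=\mathrm{Hess}_y$, then $E=0$ and (4) gives $F=O(d^2)$. The right-hand side of (7) becomes $O(d^3)$, so the same proof gives the order $\min\{1+\theta,3\}$ anticipated in [ABG06, §5].

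## 4 Links with other proofs

### 4.1 Trust-region analyses

Lemma 3.2 is classical [Ste83, CGT00]. So are the facts that a step succeeds when the radius is small relative to the gradient, and that the trust region becomes inactive near a nondegenerate minimizer [CGT00, ABG07]. Rebjock and Boumal [RB24] treat the harder local problem of non-isolated minimizers, which does not arise at $\pm v_1$.

The difference lies in Lemma 3.3. The usual lower bound on the radius is a multiple of $\min_{j\le k}\|g_j\|$; see Rieussec and Bastin [RB26] for a recent systematic account. That bound controls only the smallest gradient seen so far, which is why a second stage is needed.

The closest earlier argument is that of Curtis, Lubberts and Robinson [CLR18]. They avoid the second stage by changing the algorithm, so that the radius is by definition a controlled multiple of $\|g_k\|$. The deduction of (i) from such a bound follows their idea. They remark that under a traditional update the gradient may become too large relative to the radius. Lemma 3.3 shows that this does not happen in Algorithm 1, where a very successful step to the boundary doubles the radius unless the cap $\bar\Delta$ intervenes. We have not found this observation in the literature.

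### 4.2 Eigenvalue methods

For $\mathcal H_y=\mathrm{Hess}_y$, formula (1) reduces to $\rho_k=1/(1+\|s_k\|_B^2)$. This identity is due to Baker, Absil and Gallivan, who based their implicit trust-region eigensolver on it [BAG06]. The vector $s_*$ is the exact correction that motivates the Jacobi-Davidson method [SV96], and comparisons with it are familiar from the convergence theory of that method; see, for example, [vdE02]. The short argument for instability in (ii) is that of [ABG06], with the initial point made explicit.

## 5 Conclusion

The convergence theorem of [ABG06] follows, under its original hypotheses, from the basic properties of a truncated CG step, the scalar recursion (3), and the subtraction of (7) from (6). The recursion replaces the two-stage global analysis, and the bound it yields also serves to show that $\rho_k\to1$. The subtraction replaces the Riemannian local analysis. It relies on the structure of the Rayleigh quotient, so it does not recover the results of [ABG07] for general cost functions.

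## References

[ABG06] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *A truncated-CG style method for symmetric generalized eigenvalue problems*, J. Comput. Appl. Math. **189** (2006), 274–285. Citations are to the preprint of 2 November 2005.

[ABG07] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *Trust-region methods on Riemannian manifolds*, Found. Comput. Math. **7** (2007), 303–330.

[AMS08] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization algorithms on matrix manifolds*, Princeton University Press, 2008.

[BAG06] C. G. Baker, P.-A. Absil, and K. A. Gallivan, *An implicit Riemannian trust-region method for the symmetric generalized eigenproblem*, Computational Science – ICCS 2006, Lecture Notes in Computer Science, vol. 3991, Springer, 2006, pp. 210–217.

[CGT00] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-region methods*, SIAM, Philadelphia, 2000.

[CLR18] F. E. Curtis, Z. Lubberts, and D. P. Robinson, *Concise complexity analyses for trust-region methods*, arXiv:1802.07843, 2018.

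[HS52] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards **49** (1952), 409–436.

[RB24] Q. Rebjock and N. Boumal, *Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices*, arXiv:2311.07404, version of September 2024.

[RB26] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity*, arXiv:2606.30202, 2026.

[Ste83] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal. **20** (1983), 626–637.

[SV96] G. L. G. Sleijpen and H. A. Van der Vorst, *A Jacobi-Davidson iteration method for linear eigenvalue problems*, SIAM J. Matrix Anal. Appl. **17** (1996), 401–425.

[Toi81] Ph. L. Toint, *Towards an efficient sparsity exploiting Newton method for minimization*, Sparse Matrices and Their Uses (I. S. Duff, ed.), Academic Press, London, 1981, pp. 57–88.

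[vdE02] J. van den Eshof, *The convergence of Jacobi-Davidson iterations for Hermitian eigenproblems*, Numer. Linear Algebra Appl. **9** (2002), 163–179.
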